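# Stochastic Barzilai–Borwein Steps without a Trust Region: Convergence and Divergence on Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Barzilai–Borwein (BB) method converges on every strictly convex quadratic with no line search and no bound on its steps. We prove a stochastic counterpart for least squares with independent Gaussian samples. The method is TRishBB v1 without its trust region and thresholds: a BB step is measured on one mini-batch and applied to the next. The results hold for every batch size above an absolute constant, which is large and is not computed here. On consistent problems the method converges linearly, in every dimension, for every positive definite covariance and from every initial step. Its rate exponent is at least an absolute multiple of that of the stochastic gradient method with the best constant step. With Gaussian label noise the iterates remain bounded in mean square, and their step-weighted average converges to the minimizer. The conclusion fails if each step is reused. For every cycle length $m\ge2$ and every such batch size, there is a consistent problem in four variables on which the iterates diverge almost surely.

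**Keywords:** Barzilai–Borwein step length; stochastic trust-region algorithms; stochastic gradients; least squares; Lyapunov function.

# 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[f_i(x)],\qquad f_i(x)=\tfrac12(a_i^\top x-t_i)^2,\tag{1}$$

where $(a_i,t_i)$ is a random sample. Let $H\succ0$ be the Hessian of $f$, with eigenvalues $L=\lambda_1\ge\dots\ge\lambda_n=\ell$, and let $x^\star$ be the minimizer.

With exact gradients, the BB method [1] solves (1) without any parameter [2, 3]. Its steps can exceed the stability limit $2/L$ by a factor of order $L/\ell$. A long step amplifies the error along the large eigenvalues, and later short steps remove that error.

Sampling threatens this mechanism. The noise in a mini-batch gradient grows with the current loss, so an error amplified in one direction spreads to all the others. Stochastic BB methods are therefore run with safeguards. The TRishBB methods, described by Hussein [4] and by Bellavia, Morini and Yousefi [5], use the trust region of TRish [6] for this purpose. The analysis in [4] requires the trust region to restrict step lengths to order $1/L$, and it does not use the BB formula. Yet the largest gains reported there occur when the region is large and mostly inactive.

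We ask whether the stochastic BB iteration converges on its own. We study the variant TRishBB v1, which measures both gradients of a secant pair on the same mini-batch and keeps the resulting step for $m$ iterations. For independent Gaussian samples and any batch size $b\ge b_0$, where $b_0$ is an absolute constant, we prove the following.

- **For $m=1$ no safeguard is needed** (Theorem 1). On consistent problems the mean square error decays like $(1-c/\kappa_b)^k$, where $\kappa_b=(L+\operatorname{tr}H/b)/\ell$. No constant step improves this rate except in the value of $c$ (Proposition 1). With Gaussian label noise, a weighted average of the iterates converges to $x^\star$ (Corollary 1).
- **For every $m\ge2$ a safeguard is needed** (Theorem 2). There is a consistent problem on which the iterates diverge almost surely from every starting point other than $x^\star$.

The batch size may be far smaller than the dimension, so the batch Hessian need not approximate $H$ and the gradient noise may far exceed the gradient. Stability comes from the bias of the same-batch curvature estimate, which shortens the step as the noise grows.

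Section 2 describes the algorithm and the law of one iteration. Section 3 proves convergence, Section 4 treats the cycle length and the other hypotheses, and Section 5 concludes. Appendix A contains the proof of the main lemma.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_H^2=x^\top Hx$, and $[t]_+=\max\{t,0\}$. The symbol $\mathbb E_k$ denotes expectation given the batches before iteration $k$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line.

## 1.1 Related Work and Motivation

For deterministic quadratics, Raydan [2] proved convergence of BB and Dai and Liao [3] proved an R-linear rate. Convergence persists under bounded delays [7], which include the cyclic BB method [8] for every $m$. Thus the distinction between $m=1$ and $m\ge2$ is created by sampling. Yang and Yuan recently found the sharp worst-case asymptotic rate [9] and a Lyapunov function built from the two extreme spectral components [10]. These arguments rely on the fact that exact gradient steps do not mix eigenspaces.

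In the stochastic setting, Tan et al. [11] prove convergence for a variance-reduced method that computes full gradients. Other analyses impose diminishing steps [12] or safeguarded curvature estimates [13]. The closest algorithm is that of Aujol, Bigot and Castera [14], which builds on [15]. It also measures curvature on the preceding batch. It damps the step and limits its growth, and its main guarantees use a decay factor. Stochastic line search [16] and Polyak steps [17] converge linearly under interpolation, using function values on the current batch. The dependence of tuned constant steps on the batch size is studied in [18]. We know of no published convergence theorem for the unmodified stochastic BB step at a batch size independent of dimension and conditioning.

Several ingredients have precedents. Same-batch secant pairs were advocated in [19], and the bias of curvature measured along directions computed from the same batch is examined in [20]. Raydan and Svaiter [21] used the $H^{-1}$ norm for the Cauchy–Barzilai–Borwein method. Lyapunov functions involving the step length appear in [15]. Our regularization parameter (6) is the implicit ridge known from random projections [22]. The averaging argument follows the idea of [23].

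# 2. The Stochastic BB Algorithm

## 2.1 TRishBB v1 and Its Trust Region

Let $f_{\mathcal N}$ be the average of the $f_i$ over a batch $\mathcal N$. TRishBB takes the step $-\min\{\mu_k,\Delta_k/\|g_k\|\}\,g_k$, where the radius $\Delta_k$ lies between $\alpha\gamma_2\|g_k\|$ and $\alpha\gamma_1\|g_k\|$. When $\gamma_1=\gamma_2$, the trust region is an upper bound on $\mu_k$ and can be merged with the threshold $\mu_{\max}$. With no lower threshold, TRishBB v1 then reads as follows.

**Algorithm 1.** Choose $x_0$, $\mu_0>0$, integers $b,m\ge1$, and $\mu_{\max}\in(0,\infty]$. For $k=0,1,\dots$:

1. Draw a batch $\mathcal N_k$ of $b$ new samples. Set $g_k=\nabla f_{\mathcal N_k}(x_k)$ and $x_{k+1}=x_k-\mu_kg_k$.
2. If $\operatorname{mod}(k,m)=0$, set $s_k=x_{k+1}-x_k$, $y_k=\nabla f_{\mathcal N_k}(x_{k+1})-g_k$ and
$$\mu_{k+1}=\min\{\mu^{\rm BB}_{k+1},\mu_{\max}\},\qquad \mu^{\rm BB}_{k+1}=\frac{s_k^\top s_k}{s_k^\top y_k}.$$
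Otherwise set $\mu_{k+1}=\mu_k$.

The main case is $\mu_{\max}=\infty$, in which no safeguard remains. To cover all cases at once, define

$$L_b=L+\frac{\operatorname{tr}H}{b}+\frac1{\mu_{\max}},\qquad \kappa_b=\frac{L_b}{\ell}.\tag{2}$$

## 2.2 The Law of One Iteration

**Assumption 1 (Gaussian samples).** The samples are independent, $a_i\sim N(0,H)$, and $t_i-a_i^\top x^\star\sim N(0,\sigma^2)$ is independent of $a_i$.

We call the problem *consistent* if $\sigma=0$. We assume $f(x_0)>0$, since otherwise $x_0=x^\star$. All BB quotients are then almost surely well defined.

In the proofs we take $x^\star=0$ and $H$ diagonal. When studying one iteration, we fix the state $(x,\mu)$, drop the index $k$, and write

$$x^+=x-\mu g,\qquad \nu=\min\{\mu^{\rm BB},\mu_{\max}\},\qquad F=2f(x)=\|x\|_H^2+\sigma^2,$$
$$u=H^{1/2}x/\sqrt F,\qquad S=(I-uu^\top)^{1/2},\qquad K=H^{1/2}S^2H^{1/2}=H-Hxx^\top H/F.$$

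**Lemma 1.** *Under Assumption 1, the pair $(g,\mu^{\rm BB})$ can be represented as*

$$g=\sqrt{\rho F/b}\;H^{1/2}z,\qquad z=\sqrt{b\rho}\,u+S\xi,\tag{3}$$
$$\frac1{\mu^{\rm BB}}=\frac{\|g\|^2}{\rho F}+\rho'\,\frac{g^\top Kg}{\|g\|^2},\tag{4}$$

*where $b\rho\sim\chi_b^2$, $b\rho'\sim\chi^2_{b-1}$ and $\xi\sim N(0,I)$ are independent.*

*Proof.* The residual $r_i=a_i^\top x-t_i$ has law $N(0,F)$, and $a_i-r_iHx/F\sim N(0,K)$ is independent of it. Let $A$ have rows $a_i^\top$ and put $\rho=\|r\|^2/(bF)$. Then $g=A^\top r/b$ and $1/\mu^{\rm BB}=\|Ag\|^2/(b\|g\|^2)$.

Given $r$, multiply $A$ on the left by an orthogonal matrix with first row $r^\top/\|r\|$. The first row of the product has the form $(H^{1/2}z)^\top$. This gives (3) and the first term of (4). The other $b-1$ rows are independent $N(0,K)$ vectors, independent of the first, and give the second term. ∎

Note that $z\in\xi+\operatorname{span}(u)$. Lemma 1 also gives

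$$\nu\le\frac{\rho F}{\|g\|^2}=\frac b{z^\top Hz},\qquad \mathbb Eg=Hx,\qquad \operatorname{Cov}g=\frac{FH+Hxx^\top H}b,\qquad \mathbb E\|g\|^2\le2L_bF.\tag{5}$$

# 3. Convergence Analysis

Throughout this section, Assumption 1 holds and $b$ exceeds a sufficiently large absolute constant. If $n\le b/2$, put $\tau=0$. Otherwise let $\tau>0$ solve

$$\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+2\tau}=\frac b2.\tag{6}$$

In both cases the sum is at most $b/2$, and $\tau\le\operatorname{tr}H/b\le L/2+\tau$.

## 3.1 The Size of the BB Step

Let $h$ be a unit eigenvector of $SHS$ for its largest eigenvalue $L'=\|K\|$. Put $Z=h^\top\xi$ and $\xi^\circ=\xi-Zh$. Let $\mathcal G$ be the $\sigma$-field generated by $(\rho,\rho',\xi^\circ)$. It is independent of $Z$.

**Lemma 2.**

(a) $\mathbb P[\nu\ge1/(4L_b)]\ge1/2$.

(b) $\mathbb E(\ell\nu)^8\le C$.

(c) *There is a $\mathcal G$-measurable $\Theta\ge\tau\nu$ such that, for each fixed $p\ge1$, $\mathbb E\Theta^p\le C_p$ once $b$ is large in terms of $p$.*

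*Proof.* (a) By (4), $1/\nu\le z^\top Hz/b+\rho'L+1/\mu_{\max}$. The right side has mean at most $2L_b$, and Markov's inequality applies.

(b) If $n>b/2$, then $z^\top Hz\ge\ell\operatorname{dist}(\xi,\operatorname{span}u)^2$. Hence $\ell\nu$ is dominated by $b/\chi_{n-1}^2$.

If $n\le b/2$, then $\ell\nu\le b/s_{\min}^2$, where $s_{\min}$ is the least singular value of the standard Gaussian matrix $AH^{-1/2}$. For $b-n\ge4$ and $t\ge1$, [24, Proposition 10.4] gives
$$\mathbb P\Big[s_{\min}^{-1}\ge \frac{e\sqrt b}{b-n+1}\,t\Big]\le t^{-(b-n+1)},$$
which proves the claim.

(c) If $\tau=0$, take $\Theta=0$. Otherwise put $J=H(H+2\tau I)^{-1}$, and let $Q$ be the minimum of $w^\top Jw$ over $w\in\xi+\operatorname{span}(u,h)$. This depends only on $\xi^\circ$. Since $H\succeq2\tau J$, we have $\tau\nu\le\Theta:=b/(2Q)$.

The variable $Q$ is a quadratic form in $\xi$ with eigenvalues in $[0,1]$ and trace at least $b/2-2$. Hence $\mathbb Ee^{-sQ}\le(1+2s)^{-(b/4-1)}$ for $s\ge0$. Integrating against $s^{p-1}$ gives $\mathbb EQ^{-p}\le C_pb^{-p}$. ∎

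Call a nonnegative variable *tame* if it is bounded by a polynomial in $\rho$, $1/\rho$, $1/\rho'$, $\Theta$ and boundedly many $|w^\top\xi|$. Here the vectors $w$ are nonrandom with $\|w\|\le1$, and the degree and coefficients are absolute. The letter $W$ denotes a tame variable that may change from line to line. Every such variable satisfies $W\le W^\circ(1+|Z|)^C$, where $W^\circ$ is $\mathcal G$-measurable and has bounded moments of any fixed order.

The next lemma controls very long steps on unlikely events, with no dependence on the condition number.

**Lemma 3.** *For tame $W$, $t\ge0$ and $\mathcal E\in\mathcal G$,*

$$\mathbb E\big[W\,L_b\nu\,\mathbf 1_{\mathcal E\cup\{|Z|\ge t\}}\big]\le C\sqrt b\,\big(\mathbb P[\mathcal E]^{1/2}+e^{-t^2/4}\big).$$

*Proof.* Scale $(x,\sigma)$ so that $F=1$. We first show that $L\nu\le W(1+L'\nu)$. This is clear if $L'\ge L/2$. Otherwise $\|Hx\|^2\ge L-L'\ge L/2$. The component of $g$ along $Hx$ is
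$$\rho\|Hx\|+\sqrt{\rho L'/b}\;w^\top\xi,\qquad \|w\|\le1.$$
If the second term is at most half the first in absolute value, (5) gives $L\nu\le8/\rho$. If not, then $L\le8L'(w^\top\xi)^2/(b\rho)$. This proves the claim.

Since $L_b\nu\le2L\nu+\Theta+1$, it follows that $L_b\nu\le W(1+L'\nu)$. Terms that are themselves tame satisfy the required estimate by Cauchy–Schwarz, so we may assume $L'>0$.

Write $H^{1/2}Sh=\sqrt{L'}\,h'$, where $h'$ is a unit top eigenvector of $K$. Given $\mathcal G$, the component of $g$ orthogonal to $h'$ is fixed. Call its squared norm $\zeta$. The component $y=g^\top h'$ is affine in $Z$ with slope $\sqrt{\rho L'/b}$. By (4),

$$L'\nu\le\frac{L'(y^2+\zeta)}{(y^2+\zeta)^2/\rho+\rho'L'y^2}\le\frac1{\rho'}+\Gamma,\qquad \Gamma=\frac{L'\zeta}{\zeta^2/\rho+\rho'L'y^2}.$$

Whatever the value of $\zeta$, we have $\int_{\mathbb R}\Gamma\,dZ\le\pi\sqrt{b/\rho'}$. Bounding $(1+|Z|)^Ce^{-Z^2/2}$ by its supremum on the event gives

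$$\mathbb E\big[W\Gamma\mathbf 1_{\mathcal E\cup\{|Z|\ge t\}}\mid\mathcal G\big]\le CW^\circ\sqrt{b/\rho'}\,\big(\mathbf 1_{\mathcal E}+e^{-t^2/4}\big).$$

Cauchy–Schwarz completes the proof. ∎

## 3.2 A Lyapunov Function

Let $B=32/17$. For $v>0$ and $\eta\ge0$ define

$$\psi(v,\eta)=\frac B{v+B\eta},\qquad \phi(v,\eta)=(v+\eta-1)\psi(v,\eta),\qquad q(v,\eta)=\frac14\Big[B-\frac{(1-v)^2\psi(v,\eta)}{v+\eta}\Big]_+.$$

Since $1\le B\le2$,

$$\frac B{v+2\eta}\le\psi\le\min\Big\{\frac B{v+\eta},\frac2{v+2\eta}\Big\},\qquad \phi\le B-\frac B{v+2\eta}.\tag{7}$$

We use four quadratic forms:

$$U(x)=\sum_i\frac{x_i^2}{\lambda_i+2\tau},\qquad P(x)=\sum_i\frac{\lambda_ix_i^2}{\lambda_i+2\tau},$$
$$R(x,\mu)=\mu^2\sum_i\lambda_ix_i^2\,\phi(\mu\lambda_i,\mu\tau),\qquad D(x,\mu)=\mu^2\|x\|_H^2+\mu P(x).$$

The form $U$ measures the error, $R$ accounts in advance for the effect of the pending step, and $D$ measures the decrease. The Lyapunov function is

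$$V=1.001\,U+R-0.001\,D.$$

It satisfies

$$\tfrac16\big(U+\mu^2\|x\|_H^2\big)\le V\le2\big(U+\mu^2\|x\|_H^2\big).\tag{8}$$

The upper bound follows from (7). For the lower bound, put $v=\mu\lambda_i$ and $\eta=\mu\tau$. The coefficient of $x_i^2$ in $U+R$ is
$$\frac{1+2sv(v+\eta-1)}{\lambda_i+2\tau}\quad\text{for some }s\in[16/17,1].$$
From $2v\le\frac23+\frac32v(v+\eta)$ we get $U+R\ge\frac13U+\frac4{17}\mu^2\|x\|_H^2$. Together with $2\mu P\le U+\mu^2\|x\|_H^2$, this proves (8).

The decrease of $V$ rests on two scalar inequalities. Put $\bar\phi=\max\{\phi,-2000\}$.

**Lemma 4.**

(a) *For all $v>0$ and $\eta\ge0$,*
$$\frac{v-2}{v+2\eta}+\frac12-\phi(v,\eta)+q(v,\eta)\le-\frac1{160}.$$

(b) *For every $w>0$ and $\eta\ge0$ there is $\theta\in[B,B(1+w)^2]$ with the following property. For all $v>0$ and $\omega\ge0$, with $p=w(v+\eta)$,*
$$w^2(1-v)^2\bar\phi(wv,w\eta)-B\omega-\theta(p+\omega)(p+\omega-1)\le q(v,\eta)+\frac1{500}.$$

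*Proof.* (a) We have $\frac2{v+2\eta}-\psi=\frac{v\psi}{16(v+2\eta)}$. The left side therefore equals
$$\frac{(v+\eta-1)v\psi}{16(v+2\eta)}-\frac12+q.$$
If $q=0$, this is at most $B/16-1/2$. If $q>0$, it equals

$$-\frac1{34}+\frac{v\eta\psi}{16(v+2\eta)}+\psi\Big[\frac{v(v-1)}{16(v+2\eta)}-\frac{(v-1)^2}{4(v+\eta)}\Big].$$

The second term is at most $1/64$ by (7). Completing the square in $v-1$ bounds the bracket by $v/256$, so the third term is at most $B/256=1/136$. Finally, $-\frac1{34}+\frac1{64}+\frac1{136}<-\frac1{160}$.

(b) Put $v'=wv$, $\eta'=w\eta$ and $G(s)=(w-s)^2\psi(s,\eta')$. Then
$$w^2(1-v)^2\phi(v',\eta')=(p-1)G(v').$$
The function $G$ decreases for $s\le w$, and $G(s)\le Bs$ for $s\ge w$. Let $s_*=[1-\eta']_+$ and $\theta=\max\{B,G(s_*)\}$. By (7), $G(s_*)\le B(w-s_*)^2$, so $\theta$ lies in the stated range.

*Case 1: $p\ge1$.* Here $v'\ge s_*$, and the two properties of $G$ give $G(v')\le\theta p$. The left side is at most $0$.

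*Case 2: $p<1$ and $\theta>B$.* Here $v'<s_*<w$. Both $G(v')$ and $2000(w-v')^2$ are at least $\theta$, so the first term is at most $-\theta(1-p)$. Since $(p+\omega)(1-p-\omega)\le1-p$, the left side is at most $0$.

*Case 3: $p<1$ and $\theta=B$.* The last two terms on the left sum to at most $Bp(1-p)$. If $\phi(v',\eta')<-2000$, then $p\le B/2000$ by (7), and the left side is at most $B^2/2000<1/500$. Otherwise it is at most $p(1-p)(B-G(v')/p)$. This is at most $q(v,\eta)$, because $G(v')/p=(1-v)^2\psi(v,\eta)/(v+\eta)$. ∎

In the application, $w$ is the ratio of consecutive steps and $\theta$ is a multiplier for the constraint $\nu\le\mu^{\rm BB}$. No bound on $w$ is needed. We write $D^+=D(x^+,\nu)$ and $V^+=V(x^+,\nu)$.

**Lemma 5.** *For every sufficiently small $\varepsilon>0$ there is $b_1(\varepsilon)$ such that, for $b\ge b_1(\varepsilon)$ and every state $(x,\mu)$,*

$$\mathbb ER(x^+,\nu)\le\mu^2\sum_i\lambda_ix_i^2\Big(q(\mu\lambda_i,\mu\tau)+\frac1{500}\Big)+C\varepsilon\Big(D+\mathbb ED^++\frac{P(x)}{L_b}\Big)+C\sigma^2(\mu^2+\ell^{-2}).$$

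*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* See Appendix A.

## 3.3 Convergence without Safeguards

**Theorem 1.** *There are absolute constants $b_0,c,C>0$ with the following property. Let Assumption 1 hold, and run Algorithm 1 with $m=1$ and $b\ge b_0$. For every $n$, $H\succ0$, $\sigma\ge0$, $x_0$, $\mu_0>0$ and $\mu_{\max}\in(0,\infty]$,*

$$\mathbb E\|x_k-x^\star\|^2\le C\Big(1-\frac c{\kappa_b}\Big)^k\Big(\kappa_b\|x_0-x^\star\|^2+L_b\mu_0^2f(x_0)\Big)+\frac{C\kappa_b^2\sigma^2}{\ell}.\tag{9}$$

*In particular, on consistent problems $x_k\to x^\star$ R-linearly, in mean square and almost surely.*

*Proof.* Put $v_i=\mu\lambda_i$ and $\eta=\mu\tau$. By (5) and (6),
$$\mathbb EU(x^+)\le U(x-\mu Hx)+\mu^2F\Big(\frac12+\frac1b\Big).$$
This gives both

$$\mathbb EU(x^+)-U(x)\le\mu^2\sum_i\lambda_ix_i^2\Big(\frac{v_i-2}{v_i+2\eta}+\frac12+\frac1b\Big)+\mu^2\sigma^2,\tag{10}$$
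$$\mathbb EU(x^+)-U(x)\le-2\mu P(x)+2\mu^2F.\tag{11}$$

On the event $\nu\ge1/(4L_b)$ we have
$$P(x)\le2P(x^+)+2\mu^2\|g\|^2\le8L_bD^++2\mu^2\|g\|^2.$$
Lemma 2(a) and (5) then give

$$P(x)/L_b\le C\big(D+\mathbb ED^++\mu^2\sigma^2\big).\tag{12}$$

Here $\mathbb ED^+$ is finite by Lemma 2(b).

Add (10), $0.001$ times (11), and Lemma 5, and subtract $R(x,\mu)$. Apply Lemma 4(a) and (12). For $b\ge4000$ we have $-\frac1{160}+\frac1b+\frac1{500}+\frac2{1000}\le-\frac1{500}$. Hence the expected change of $1.001\,U+R$ is at most

$$-0.002\,D+C\varepsilon(D+\mathbb ED^+)+C\sigma^2(\mu^2+\ell^{-2}).$$

Fix $\varepsilon$ so that $C\varepsilon\le0.0005$, and then take $b_0\ge b_1(\varepsilon)$. We obtain

$$\mathbb EV^+\le V-0.0005\,(D+\mathbb ED^+)+C\sigma^2(\mu^2+\ell^{-2}).$$

Since $U\le P/\ell$, (8) and (12) give $V\le C\kappa_b(D+\mathbb ED^++\mu^2\sigma^2)$. With $V_k=V(x_k,\mu_k)$ and $c\le1/2$, it follows that

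$$\mathbb E_kV_{k+1}\le(1-c/\kappa_b)V_k+C\sigma^2(\mu_k^2+\ell^{-2}).$$

For $k\ge1$, Lemma 2(b) gives $\mathbb E\mu_k^2\le C/\ell^2$. Therefore

$$\mathbb EV_k\le C(1-c/\kappa_b)^k\big(U(x_0)+\mu_0^2f(x_0)\big)+C\kappa_b\sigma^2/\ell^2.\tag{13}$$

Now (9) follows from (8) and $\ell U(x)\le\|x\|^2\le2L_bU(x)$. The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma. ∎

**Consistent case.** Knowledge of $H$ would not give a constant-step method a better rate, apart from the value of $c$.

**Proposition 1.** *Let Assumption 1 hold with $\sigma=0$, and define $\kappa_b$ with $\mu_{\max}=\infty$. Suppose the iteration $x_{k+1}=x_k-\mu g_k$, with constant $\mu>0$, converges to $x^\star$ in mean square from every start. If $x_0-x^\star$ is an eigenvector for $\ell$, then*
$$\mathbb E\|x_k-x^\star\|^2\ge[1-4/\kappa_b]_+^{2k}\,\|x_0-x^\star\|^2.$$

*Proof.* Since $\mathbb Ex_k=(I-\mu H)^kx_0$, convergence requires $\mu<2/L$. By (5),
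$$\mathbb E\|x^+\|^2\ge\|x\|^2+\mu F(\mu\operatorname{tr}H/b-2),$$
so it also requires $\mu<2b/\operatorname{tr}H$. Thus $\mu\ell<4/\kappa_b$, and Jensen's inequality gives the bound. ∎

**Noisy case.** We do not claim that the last term of (9) is sharp. It can be removed by averaging, because $\mu_k$ is chosen before $g_k$ is sampled.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\bar x_k=\sum_{j<k}\mu_jx_j\big/\sum_{j<k}\mu_j$. Then $\bar x_k\to x^\star$ almost surely, and $k\,(f(\bar x_k)-f(x^\star))$ is bounded in probability.*

*Proof.* Summing the updates gives

$$\Big(\sum_{j<k}\mu_j\Big)H\bar x_k=x_0-x_k-\sum_{j<k}\mu_j(g_j-Hx_j).$$

By (5), (8), (13) and Lemma 2(b), both $x_k$ and the martingale increments on the right have bounded second moments. The right side is therefore $o(k)$ almost surely, and its second moment grows at most linearly in $k$. Lemma 2(a) and the strong law for bounded martingale differences give $\liminf_k k^{-1}\sum_{j<k}\mu_j\ge1/(8L_b)$ almost surely. Both claims follow. ∎

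# 4. Sensitivity to the Design of the Algorithm

## 4.1 The Cycle Length $m$

The experiments in [4] run TRishBB v1 with $m=20$. Theorem 1 does not extend to any $m\ge2$. We enlarge the absolute constant $b_0$ if necessary.

**Theorem 2.** *Let $m\ge2$ and $b\ge b_0$. There is $\delta_0=\delta_0(b,m)>0$ such that the following holds for $0<\delta\le\delta_0$. Let Assumption 1 hold with $\sigma=0$ and $H=\operatorname{diag}(1,\delta,\delta,\delta)$, and let $\delta^{-3/5}\le\mu_{\max}\le\infty$. Then, for every $x_0\ne x^\star$ and $\mu_0>0$, Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\frac1k\log\|x_k-x^\star\|>0\quad\text{almost surely.}$$

*Proof.* In this proof constants may depend on $b$ and $m$, but not on $\delta$ or the state. Write $x=(x^{(1)},\hat x)$ with $\hat x\in\mathbb R^3$, and split other vectors in the same way. Almost surely $\hat x_k\ne0$ for all $k\ge1$. Put

$$r=\frac F{\delta\|\hat x\|^2}=1+\frac{(x^{(1)})^2}{\delta\|\hat x\|^2}.$$

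Call iteration $k$ a *burst* if $\mu_k\delta\sqrt{r_k}\ge8\sqrt b$. We show that bursts enlarge $\hat x$ faster than the other iterations reduce it.

*Step 1: growth in terms of bursts.* Given $\rho$, and in suitable orthonormal coordinates, Lemma 1 gives

$$\frac{\hat x^+}{\|\hat x\|}=(1-\mu\rho\delta+s\chi Z_1,\;sZ_2,\;sZ_3),\qquad s=\mu\delta\sqrt{\rho r/b},\quad \chi=\sqrt{1-1/r},$$

with independent standard normal $Z_i$. The reciprocal of the norm of this vector has conditional mean at most $2/s$, as one sees by dropping the first coordinate. The mean is also at most $1/|1-\mu\rho\delta|$. To see this, shrink the last two coordinates by the factor $\chi$ and use that $1/\|\cdot\|$ is superharmonic on $\mathbb R^3$.

If $\mu\rho\delta\le1/2$, the second bound is at most $1+2\mu\rho\delta$. Otherwise the first is at most $8\sqrt{b\rho}\,\mu\rho\delta$. Averaging over $\rho$, with $\mathbb E\rho^{-1/2}\le2$, gives

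$$\beta_k:=\mathbb E_k\frac{\|\hat x_k\|}{\|\hat x_{k+1}\|}\le\min\Big\{1+C\mu_k\delta,\ \frac{4\sqrt b}{\mu_k\delta\sqrt{r_k}}\Big\}.\tag{14}$$

Thus $\beta_k\le1/2$ at a burst, and $\log\beta_k\le C\min\{1,\mu_k\delta\}$ otherwise.

Given the first batch, $\|\hat x_k\|^{-1}\prod_{1\le j<k}\beta_j^{-1}$ is a nonnegative martingale, so it is almost surely bounded. Lemma 3 with $W=1$ and $t=0$ shows that each newly computed step has conditional mean at most $C$. The strong law for bounded martingale differences now yields

$$\liminf_k\frac{\log\|\hat x_k\|}k\ge(\log2)\liminf_k\frac{\#\{\text{bursts before }k\}}k-C\delta.\tag{15}$$

*Step 2: reaching $r\le2$.* We use two facts. First, $\mathbb E\|\hat g\|^2\le C\delta F$ by (5). Second, polarization of the products $a_i^{(1)}(a_i^\top x)$ shows that $bg^{(1)}/\sqrt F$ has the law of
$$\tfrac12(1+u^{(1)})Q_1-\tfrac12(1-u^{(1)})Q_2,$$
with independent $Q_1,Q_2\sim\chi_b^2$. Hence $g^{(1)}/\sqrt F$ has density at most $b$.

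Consequently, as $\delta\to0$, the direction of $g$ approaches the first axis in probability, uniformly in the state. The difference between $1/\mu^{\rm BB}$ and $b^{-1}\sum_i(a_i^{(1)})^2$ then tends to zero in the same sense.

Let $\varepsilon_0=2^{-26}$. For $b\ge b_0$ and small $\delta$, each of the following has conditional probability at least $0.9$:

- $|\mu^{\rm BB}-1|\le\varepsilon_0$;
- if $|\mu-1|\le\varepsilon_0$, then $|(x^+)^{(1)}|\le2\varepsilon_0\sqrt F$;
- if $|\mu-1|\le\varepsilon_0$, then $\|\hat x^+\|\ge\|\hat x\|/20$.

The second uses $\operatorname{Var}g^{(1)}\le2F/b$, and the third uses (14). Call an iteration *regular* if all three hold. This has conditional probability at least $1/2$. A regular iteration with $|\mu-1|\le\varepsilon_0$ gives $r^+\le1+2^{-40}r$.

From any state, $m$ regular iterations lead to $|\mu-1|\le\varepsilon_0$, and further regular iterations preserve this. At that point either there is a burst or $r\le C\delta^{-2}$. Hence a run of at most $C+\frac1{20}\log_2(1/\delta)$ regular iterations leads to a burst, or to an index $k$ with $\operatorname{mod}(k,m)=0$ and $r_k\le2$. Such a run has probability at least $c\delta^{1/20}$.

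*Step 3: a long step used twice.* At this index, $\|u\|=1$ and $\|\hat u\|^2=1/r_k\ge1/2$. By (3), $z$ has density $c\,[u^\top z]_+^{b-1}e^{-\|z\|^2/2}$. The event

$$|z^{(1)}|\le\delta^{4/5},\qquad \|\hat z-2\hat u\|\le1/2,\qquad \rho'\le2$$

therefore has probability at least $c\delta^{4/5}$. On it, (4) gives

$$\frac1{\mu^{\rm BB}}\le\frac{z^\top Hz}b+2\,\frac{z^\top H^2z}{z^\top Hz}\le C\delta^{3/5}.$$

Since $m\ge2$, we get $\mu_{k+1}=\mu_{k+2}=:\mu\ge c\delta^{-3/5}$.

Suppose iteration $k+1$ is not a burst. By the two facts in Step 2, with conditional probability at least $1/2$,
$$\|\hat x_{k+2}\|\le C\|\hat x_{k+1}\|\qquad\text{and}\qquad|x_{k+2}^{(1)}|\ge c\mu\sqrt{F_{k+1}}.$$
Then $r_{k+2}\ge c\mu^2$, so $\mu\delta\sqrt{r_{k+2}}\ge c\delta^{-1/5}$. For small $\delta$, iteration $k+2$ is a burst.

*Step 4: conclusion.* Every block of $\lceil C\log(1/\delta)\rceil$ iterations contains a burst with conditional probability at least $c\delta^{17/20}$. By the martingale strong law, the right side of (15) is almost surely at least
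$$\frac{c\,\delta^{17/20}}{\log(1/\delta)}-C\delta,$$
which is positive for small $\delta$. ∎

## 4.2 The Other Hypotheses

Three short examples show that the remaining hypotheses of Theorem 1 cannot simply be dropped. In each, $m=1$, $\sigma=0$ and $\mu_{\max}=\infty$. Divergence follows from the ergodic theorem applied to the logarithms of the growth factors.

**The batch used for the secant pair.** Suppose both gradients in $y_k$ are computed on a second, independent batch, and let $H=I$. Then $\mu_k\sim b/\chi_b^2$ for $k\ge1$. The component of $x^+$ orthogonal to $x$ gives $\|x^+\|^2/\|x\|^2\ge\mu^2\rho\,\chi^2_{n-1}/b$. For every $b$, the logarithm of this bound has positive mean when $n$ is large.

**The batch size.** For $n=b=1$ and $k\ge1$, $x_{k+1}=(1-a_k^2/a_{k-1}^2)x_k$. The ratio $a_k/a_{k-1}$ is standard Cauchy, so the mean logarithmic growth is $\log2$.

**The distribution.** Bounds on upper tails cannot replace Assumption 1. Let $n=1$, and let $a_i$ be symmetric with $a_i^2$ uniform on $[1,2]$ or on $[M,2M]$, each with probability $1/2$. Then $a_i^2\le3\,\mathbb Ea_i^2$ for all $M\ge1$. If $h_k$ is the batch mean of $a_i^2$, then $x_{k+1}=(1-h_k/h_{k-1})x_k$. With $p=2^{-b}$, the mean logarithmic growth is
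$$\mathbb E\log|h_k-h_{k-1}|-\mathbb E\log h_{k-1}=\big[(1-p^2)-(1-p)\big]\log M+O_b(1).$$
For every $b$, this is positive when $M$ is large.

# 5. Conclusion

On Gaussian least squares with batch size above an absolute constant, TRishBB v1 can dispense with all safeguards on every problem exactly when $m=1$. In that case it achieves, on consistent problems, the rate of the best constant step up to an absolute factor in the exponent. It uses no function values, full gradients, growing batches or diminishing steps. For $m\ge2$, the first use of a long step amplifies the gradient noise, and the second transfers that noise into the directions that are slowest to recover.

**Future work.** Our proof gives a very large $b_0$ and does not cover the batch sizes common in practice. The least admissible value remains open. So do a sharp bound on the noise level in (9), the three-regime radius with $\gamma_1>\gamma_2$, and extensions to non-Gaussian samples under anti-concentration assumptions.

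# Appendix A. Proof of Lemma 5

Both sides are homogeneous of degree two in $(x,\sigma)$, so we take $F=1$. Then $u_i=\sqrt{\lambda_i}\,x_i$ and $\|x\|_H^2=1-\sigma^2$.

Let $j=\min\{n,\lceil\varepsilon^2b\rceil\}$ and $\Lambda=\lambda_j$. The subscript $\le j$ denotes the first $j$ coordinates. Consider the following ten 1-Lipschitz functions $\Phi$ of $\xi$:

$$u^\top\xi,\qquad \|\xi_{\le j}\|,\qquad \operatorname{dist}(\xi_{\le j},\operatorname{span}u_{\le j}),\qquad \Big(\sum_{i>j}\frac{\lambda_i\xi_i^2}{\lambda_i+2\tau}\Big)^{1/2},\qquad \sum_{i>j}\chi(\lambda_i)u_i\xi_i,$$

where
$$\chi(\lambda)=(\lambda/\Lambda)^s\big(\lambda\psi(\lambda,\tau)/2\big)^t,\qquad s\in\{0,1,2\},\quad t\in\{0,1\}.$$

Let $\mathcal T$ be the event that $|\rho-1|\le\varepsilon$, $|\rho'-1|\le\varepsilon$, and $|\Phi-\mathbb E\Phi|\le\varepsilon^5\sqrt b$ for all ten functions. We use the standard Gaussian bounds $\operatorname{Var}\Phi\le1$ and $\mathbb P[|\Phi-\mathbb E\Phi|\ge t]\le2e^{-t^2/2}$ [25].

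## A.1 Typical Batches

Here we work on $\mathcal T$, with $b$ large in terms of $\varepsilon$.

**Splitting the gradient.** We have $S=I-\gamma uu^\top$ for some $\gamma\in[1/2,1]$. Thus (3) reads
$$g=\rho_1Hx+\sqrt{\rho/b}\,H^{1/2}\xi,\qquad \rho_1=\rho-\gamma\sqrt{\rho/b}\;u^\top\xi=1+O(\varepsilon).$$
Put $d_i=\sqrt{\rho\lambda_i/b}\,\xi_i$ for $i>j$ and $d_i=0$ for $i\le j$. Define $\tilde x$ by $g=H\tilde x+d$. Then $\tilde x_i=\rho_1x_i$ for $i>j$, and

$$\|\tilde x-x\|_H=O(\varepsilon),\qquad \sum_{i>j}\chi(\lambda_i)x_id_i=O(\varepsilon^5),\qquad 2\tau U(d)=\tau(1+O(\varepsilon)).\tag{16}$$

The last relation is trivial if $\tau=0$, and otherwise follows from (6).

If $j<n$, then
$$z^\top Hz\ge\Lambda\operatorname{dist}(\xi_{\le j},\operatorname{span}u_{\le j})^2\ge\Lambda\varepsilon^2b/2,$$
so (5) gives

$$\nu\Lambda\le2\varepsilon^{-2}.\tag{17}$$

If $j=n$, then $d=0$ and $\tau=0$, and (17) is not needed.

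**The BB constraint.** Set

$$e_i=\lambda_i\tilde x_i^2,\qquad v_i'=\nu\lambda_i,\qquad \eta'=\nu\tau,\qquad M_s=\sum_ie_i(v_i')^s,$$
$$Y=\nu\|d\|^2,\qquad T=\nu^2\|d\|_H^2,\qquad X=\nu^2\|g\|_H^2.$$

By (16) and (17), $M_0=1-\sigma^2+O(\varepsilon)$ and

$$\nu\|g\|^2=M_1+Y+O(\varepsilon),\qquad X=M_2+T+O(\varepsilon),\qquad \nu g^\top Hx=M_1+O\big(\varepsilon(1+\sqrt X)\big).$$

Multiplying $\nu/\mu^{\rm BB}\le1$ by $\nu\|g\|^2$ and using (4) gives

$$\frac{(\nu\|g\|^2)^2}\rho+\rho'\big(X-(\nu g^\top Hx)^2\big)\le\nu\|g\|^2.\tag{18}$$

Since $\nu\|g\|^2\le\rho$, both $M_1$ and $Y$ are $O(1)$. Then (18) gives $X\le O(1)+O(\varepsilon^2)X$, so $X$, $M_2$ and $T$ are $O(1)$ as well. Substitution in (18) now yields

$$M_2+(2Y-1)M_1+Y(Y-1)+T\le O(\varepsilon).$$

Let $\omega=\nu P(d)\ge0$. By (16),
$$Y=\omega+2\nu\tau U(d)=\omega+\eta'(1+O(\varepsilon)).$$
Thus $\omega$ and $\eta'$ are $O(1)$, and $Y=\omega+\eta'+O(\varepsilon)$. With $p_i=v_i'+\eta'$, we conclude that

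$$\sum_ie_i(p_i+\omega)(p_i+\omega-1)+T\le O(\varepsilon+\sigma^2).\tag{19}$$

**Expanding $R$.** Write $x^+=\check x-\mu d$, where
$$\check x=x-\mu H\tilde x=(I-\mu H)\tilde x+(x-\tilde x).$$
Then $R(x^+,\nu)$ is the sum of $R(\check x,\nu)$, $\mu^2R(d,\nu)$ and a cross term. We bound each.

The cross term equals
$$-2\mu\sum_{i>j}(\nu-\mu\rho_1v_i')(v_i'+\eta'-1)\,\lambda_i\psi(\lambda_i,\tau)\,x_id_i.$$
Expand it in powers of $v_i'=\nu\Lambda\cdot\lambda_i/\Lambda$. By (16) and (17), it is $O(\varepsilon)(\mu^2+\nu^2)$.

Next, (7) gives $R(d,\nu)\le B(T-\omega)$.

Finally, $\phi\le\bar\phi$, $|\bar\phi|\le2000$, and $\nu\|\check x\|_H\le\nu+\mu\sqrt{M_2}$. With (16), these give
$$R(\check x,\nu)\le\nu^2\sum_ie_i(1-\mu\lambda_i)^2\bar\phi(v_i',\eta')+O(\varepsilon)(\mu^2+\nu^2).$$

**Applying the scalar inequality.** Use Lemma 4(b) with $w=\nu/\mu$, $\eta=\mu\tau$ and $v=\mu\lambda_i$. The multiplier $\theta$ is the same for every $i$. Multiply by $\mu^2e_i$ and sum. Put $q_i=q(\mu\lambda_i,\mu\tau)+1/500$. Since $B\le\theta$, the three bounds above give

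$$\begin{aligned}R(x^+,\nu)\le{}&\mu^2\sum_ie_iq_i+B\mu^2\omega(M_0-1)\\&+\theta\mu^2\Big[\sum_ie_i(p_i+\omega)(p_i+\omega-1)+T\Big]+O(\varepsilon)(\mu^2+\nu^2).\end{aligned}$$

Now use (19), $M_0\le1+O(\varepsilon)$ and $\theta\mu^2\le B(\mu+\nu)^2$. Replacing $e_i$ by $\lambda_ix_i^2$ in the first sum costs $O(\varepsilon\mu^2)$. Thus
$$R(x^+,\nu)\le\mu^2\sum_i\lambda_ix_i^2q_i+O(\varepsilon+\sigma^2)(\mu^2+\nu^2).$$
Because $F=1$, we have $\mu^2\le D+\mu^2\sigma^2$ and $\nu^2\le2D^++2\mu^2X+\nu^2\sigma^2$. Therefore, on $\mathcal T$,

$$R(x^+,\nu)\le\mu^2\sum_i\lambda_ix_i^2q_i+C\varepsilon(D+D^+)+C\sigma^2(\mu^2+\nu^2).\tag{20}$$

## A.2 Exceptional Batches

For every batch, (5) and (7) give

$$R(x^+,\nu)\le2\nu^2\|x^+\|_H^2\le4\nu^2+4\mu^2\rho L\nu.\tag{21}$$

We bound one of the factors $\nu$ in $\nu^2$. Write $u=u'+u''$, where $u'$ contains the coordinates with $\lambda_i>\tau$. Since $P(x)=\sum_iu_i^2/(\lambda_i+2\tau)$, Cauchy–Schwarz and (3) give

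$$(u'^\top z)^2\le3P(x)\,z^\top Hz\le\frac{3bP(x)}\nu,\qquad (u''^\top z)^2\le bW\|u''\|^2\le3bW\tau P(x).$$

Also $Su=\sigma u$, so
$$\sqrt{b\rho}=u'^\top z+u''^\top z+\sigma\big(\sigma\sqrt{b\rho}-u^\top\xi\big).$$
Square this identity, multiply by $\nu/(b\rho)$, and use $\tau\nu\le\Theta$. The result is $\nu\le W(P(x)+\sigma^2\nu)$. Hence (21) becomes

$$R(x^+,\nu)\le W\Big(\mu^2+\frac{P(x)}{L_b}\Big)L_b\nu+W\sigma^2\nu^2.\tag{22}$$

Let $t=\varepsilon^5\sqrt b/3$. Let $\mathcal E\in\mathcal G$ be the event that $|\rho-1|>\varepsilon$, or $|\rho'-1|>\varepsilon$, or $|\Phi(\xi^\circ)-\mathbb E\Phi(\xi)|>2t$ for one of the ten functions. Since $|\Phi(\xi)-\Phi(\xi^\circ)|\le|Z|$,

$$\mathcal T^c\subseteq\mathcal E\cup\{|Z|\ge t\},\qquad \mathbb P[\mathcal E]\le Ce^{-c\varepsilon^{10}b}.$$

Apply Lemma 3 to the first term of (22). Apply Hölder's inequality and Lemma 2(b) to the second. This gives

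$$\mathbb E\big[R(x^+,\nu)\mathbf 1_{\mathcal T^c}\big]\le C\sqrt b\,e^{-c\varepsilon^{10}b}\Big(\mu^2+\frac{P(x)}{L_b}+\frac{\sigma^2}{\ell^2}\Big).$$

For $b\ge b_1(\varepsilon)$ the prefactor is at most $\varepsilon$. Add the expectation of (20) over $\mathcal T$, noting that its right side is nonnegative. The bounds $\mu^2\le D+\mu^2\sigma^2$ and $\mathbb E\nu^2\le C/\ell^2$ then give Lemma 5. ∎
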